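# A SHORT PROOF OF DENSE SECOND ORDER DIFFERENTIABILITY FOR CONVEX INTEGRAL FUNCTIONALS ON $L^p$, $2\le p<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that a finite and continuous convex integral functional on $L^p(\mu;\mathbb R^d)$, with $\mu$ σ-finite and $2\le p<\infty$, is second order differentiable in the Gâteaux sense on a dense set. For counting measure on $\mathbb N$, this set is not Aronszajn null. The case $p=2$, $d=1$ is a theorem of Borwein and Noll.

## 1. Introduction

A convex function on an open convex subset of $\mathbb R^d$ has a second order Taylor expansion at almost every point. This is due to Busemann and Feller [6] for $d=2$ and to Alexandrov [1] in general; a recent proof is in [4]. For $d=1$ it follows, by integration, from Lebesgue's theorem that a monotone function is differentiable almost everywhere.

Borwein and Noll [5] asked how much of this survives in infinite dimensions. Their central positive result [5, Theorem 7.6 and Corollary 7.8] has two parts. A continuous convex function $\sum_n f_n(x_n)$ on $\ell_2$ is second order differentiable on a dense set which is not Aronszajn null. A finite convex integral functional on a separable space $L^2(\Omega)$ is second order differentiable on a dense set. Their proof starts from Fabian's theorem on Lipschitz smooth points [7] and passes to a dual problem by means of Mosco convergence and resolvents. It then uses a covering argument on the line, Aronszajn's differentiability theorem [3], Gaussian measures and a measurable selection theorem.

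Further results on functionals of special structure were obtained by Noll [11] and by Matoušková and Zajíček [10]. In a recent preprint, Wang [13] shows by a long variational construction that all continuous convex functions on a separable Banach space are densely second order differentiable exactly when the space has martingale type 2. This contains the density assertions of [5]. The assertion on null sets is special, however: Matoušek and Matoušková [9] constructed an equivalent norm on $\ell_2$ whose points of Fréchet differentiability, and hence of second order differentiability, form an Aronszajn null set.

Here we prove both parts of the Borwein–Noll theorem from Lebesgue's theorem and basic integration theory. With Alexandrov's theorem in place of Lebesgue's, the same argument treats finite continuous convex integral functionals on $L^p(\mu;\mathbb R^d)$ for σ-finite $\mu$ and $2\le p<\infty$. Extensions to $d>1$ and to $\ell_p$ are indicated in the remarks after [5, Corollary 7.8]. We have not been able to compare our argument with the full texts of [10, 11], and we claim no priority for this added generality.

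From [5] we keep the plan of finding a good set of positive measure in each coordinate and then forming a product measure. The difficulty is to make "good" uniform in the coordinate. The main observation is that this uniformity follows from the qualitative finite dimensional theorem: if no uniform constant existed, a sum of counterexamples would violate that theorem. Dominated convergence then gives the expansion directly.

Section 2 fixes the definitions, §3 contains the two estimates we need, and §4 proves the theorem.

## 2. Second order differentiability

We use the notion of [5, Definition 2.1].

**Definition 2.1.** A continuous convex function $f$ on a Banach space $E$ is *second order differentiable* at $x$ if there are $y^*\in\partial f(x)$ and a bounded linear operator $T:E\to E^*$ such that, for each $h\in E$,

$$f(x+th)=f(x)+t\langle y^*,h\rangle+\tfrac12t^2\langle Th,h\rangle+o(t^2)\qquad(t\to0).\tag{2.1}$$

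The set of these points is denoted by $D_f^2$.

**Definition 2.2** (see [3]). A Borel set $A$ in a separable Banach space is *Aronszajn null* if the following holds for every sequence $(e_n)$ of nonzero vectors with dense linear span: $A$ is a union of Borel sets $A_n$ such that $A_n$ meets each line parallel to $e_n$ in a set of linear measure zero.

A function $\psi$ on $\mathbb R^d$ is called *twice differentiable* at $v$ if, for some vector $\xi$ and symmetric matrix $Q$,

$$\psi(v+k)=\psi(v)+\xi\cdot k+\tfrac12Qk\cdot k+o(|k|^2)\qquad(k\to0).\tag{2.2}$$

We will work with the second difference

$$\delta^2\psi(v,k)=\psi(v+k)+\psi(v-k)-2\psi(v).$$

*Remarks.* (1) The second difference is linear in $\psi$ and nonnegative for convex $\psi$. If $\psi$ is convex and (2.2) holds, then $\delta^2\psi(v,k)=Qk\cdot k+o(|k|^2)$. The subgradient inequality at $v+k$ and $v-k$ also gives

$$0\le\psi(v+k)-\psi(v)-\xi\cdot k\le\delta^2\psi(v,k).\tag{2.3}$$

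(2) With $e_1,\dots,e_d$ the standard basis, the only candidates for the coefficients in (2.2) are

$$\xi_i=\limsup_{n\to\infty} n\big[\psi(v+\tfrac{e_i}n)-\psi(v)\big],$$

$$Q_{ij}=\limsup_{n\to\infty} n^2\big[\psi(v+\tfrac{e_i+e_j}n)-\psi(v+\tfrac{e_i}n)-\psi(v+\tfrac{e_j}n)+\psi(v)\big].$$

For continuous $\psi$, it suffices to check that these are finite and that (2.2) holds along rational $k$. So if $\psi$ depends measurably on a parameter, then twice differentiability is a jointly measurable condition in $v$ and the parameter, and $\xi$ and $Q$ are jointly measurable.

**Notation.** From now on $(\Omega,\mathcal A,\mu)$ is a σ-finite measure space, $2\le p<\infty$, and $E=L^p(\mu;\mathbb R^d)$ with norm $\|\cdot\|$. An *integrand* is a product measurable function $\phi:\mathbb R^d\times\Omega\to\mathbb R$. It is *convex* if each $\phi_\tau=\phi(\cdot,\tau)$ is convex. For $x,h\in E$ we write $\phi(x)$ for the function $\tau\mapsto\phi_\tau(x(\tau))$, and similarly $\delta^2\phi(x,h)$.

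## 3. Two uniform estimates

The first lemma replaces the covering argument of [5, Lemma 7.7]. Estimates of this type are known from the maximal inequality (see, e.g., [8, Appendix A]). We obtain ours by condensation of singularities, a classical device which Stein [12] used to derive maximal inequalities from almost everywhere convergence.

For a convex function $\psi:\mathbb R^d\to\mathbb R$ and $K>0$, consider the closed set

$$S(\psi,K)=\{s:\ |s|\le1,\ \ \delta^2\psi(s,k)\le K|k|^2\text{ for all }|k|\le1\}.$$

**Lemma 3.1.** *There is a constant $K=K(d)\ge2$ such that $S(\psi,K)$ has positive Lebesgue measure for every convex $\psi:\mathbb R^d\to\mathbb R$ with $0\le\psi\le1$ on the ball $|s|\le2$.*

*Proof.* Otherwise there are such functions $\psi_j$, $j\ge1$, for which every $S(\psi_j,4^j)$ is null. On the ball $|s|\le2$ the sum $\Psi=\sum_j2^{-j}\psi_j$ is convex, and $0\le\Psi\le1$. By Alexandrov's theorem, $\Psi$ is twice differentiable at some point $s$, $|s|<1$, which lies in none of these null sets.

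There is then a constant $C$ with $\delta^2\Psi(s,k)\le C|k|^2$ for all $|k|\le1$: use the expansion for small $k$, and the boundedness of $\Psi$ for the others. Since second differences of convex functions are nonnegative,

$$\delta^2\psi_j(s,k)\le2^j\,\delta^2\Psi(s,k)\le2^jC|k|^2\qquad(|k|\le1).$$

So $s\in S(\psi_j,4^j)$ as soon as $2^j\ge C$, a contradiction. □

The second lemma finds, for each $\tau$, the scale $u(\tau)$ at which the first should be applied. It is a local form of Krasnosel'skii's growth condition for superposition operators (see [2]), and we prove it by the usual construction of an essential supremum.

**Lemma 3.2.** *Let $\theta\ge0$ be an integrand with $\theta(0,\cdot)=0$, such that $\int\theta(h)\,d\mu\le\frac12$ whenever $\|h\|\le2$. Then there is a measurable $u:\Omega\to(0,\infty)$ with $\int u^p\,d\mu\le1$ such that, for each $h$ with $\|h\|\le2$,*

$$\theta(h)\le u^p+|h|^p\quad\text{a.e.}\tag{3.1}$$

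*Proof.* Put $G(h)=\theta(h)-|h|^p$ and

$$M=\{h:\ \|h\|\le2,\ G(h)\ge0\text{ a.e.}\}.$$

Then $0\in M$, and each $h\in M$ satisfies $\|h\|^p\le\int\theta(h)\,d\mu\le1$. Given $h,k\in M$, the function equal to $h$ where $G(h)\ge G(k)$, and to $k$ elsewhere, therefore has norm at most $2$ and belongs to $M$. Thus the family $G(M)$ is closed under taking the maximum of two members.

Consequently $G(M)$ contains an increasing sequence whose integrals tend to $\sigma=\sup_{h\in M}\int G(h)\,d\mu\le\frac12$. Let $a\ge0$ be its limit. For $h\in M$, monotone convergence gives

$$\int\max(a,G(h))\,d\mu\le\sigma=\int a\,d\mu,$$

so $G(h)\le a$ a.e. The same inequality follows for any $\|h\|\le2$, since $h\mathbf 1_{\{G(h)\ge0\}}\in M$. Finally, σ-finiteness provides a function $w>0$ with $\int w\,d\mu\le\frac12$, and we take $u=(a+w)^{1/p}$. □

## 4. Alexandrov's theorem for integral functionals

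**Theorem 4.1.** *Let $\mu$ be σ-finite, $2\le p<\infty$, and $E=L^p(\mu;\mathbb R^d)$. Let $\phi$ be a convex integrand such that*

$$f(x)=\int_\Omega\phi(x(\tau),\tau)\,d\mu(\tau)$$

*is finite and continuous on $E$. Then*

(1) *$D_f^2$ is dense in $E$.*

(2) *If $\mu$ is counting measure on $\mathbb N$, then for every nonempty open $U\subset E$, the set $D_f^2\cap U$ is not contained in any Aronszajn null set.*

*Proof.* Given $x_0\in E$ and a small $\varepsilon>0$, replace $\phi(v,\tau)$ by $\phi(x_0(\tau)+\varepsilon v,\tau)$. Translations and dilations preserve Aronszajn null sets. By continuity of $f$, we may therefore assume that

$$f(h)+f(-h)-2f(0)\le\tfrac12\qquad(\|h\|\le2),$$

and it suffices to find the required points in the closed unit ball.

*Step 1. The good sets.* The convex integrand

$$\theta(v,\tau)=\phi(v,\tau)+\phi(-v,\tau)-2\phi(0,\tau)$$

satisfies the hypotheses of Lemma 3.2, which provides a function $u$. Since $\theta_\tau-\phi_\tau$ is convex, we have $\delta^2\phi_\tau\le\delta^2\theta_\tau$. Put $L=1+2^p$ and

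$$\psi_\tau(s)=\frac{\theta_\tau(u(\tau)s)}{L\,u(\tau)^p}.$$

Apply (3.1) to $h=us$ for the rational points $s$ with $|s|\le2$. After discarding a null set of $\tau$, continuity in $s$ gives $0\le\psi_\tau\le1$ on the whole ball $|s|\le2$. With $K$ from Lemma 3.1, let

$$B_\tau=\{s\in S(\psi_\tau,K):\ \phi_\tau\text{ is twice differentiable at }u(\tau)s\}.$$

By Lemma 3.1 and Alexandrov's theorem, each $B_\tau$ has positive measure. The set $\{(s,\tau):s\in B_\tau\}$ is product measurable, by Remark (2) of §2 and because the condition defining $S(\psi_\tau,K)$ need only be checked for rational $k$.

*Step 2. Every measurable $x$ with $x(\tau)\in u(\tau)B_\tau$ a.e. belongs to $D_f^2$.* Note that $|x|\le u$, so $\|x\|\le1$. Undoing the scaling, we have for almost every $\tau$

$$\delta^2\phi_\tau(x(\tau),k)\le\delta^2\theta_\tau(x(\tau),k)\le KL\,u(\tau)^{p-2}|k|^2\qquad(|k|\le u(\tau)).\tag{4.1}$$

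Let $\|h\|\le1$. Where $|h|\le u$, we can use (4.1). Where $|h|>u$, we have $|x\pm h|\le2|h|$, and (3.1) applied to $x\pm h$ gives

$$\delta^2\phi(x,h)\le\delta^2\theta(x,h)\le\theta(x+h)+\theta(x-h)\le2L|h|^p.$$

As $K\ge2$, the two cases combine to

$$\delta^2\phi(x,h)\le KL\big(u^{p-2}|h|^2+|h|^p\big)\quad\text{a.e.}\tag{4.2}$$

The right side is integrable by Hölder's inequality.

Let $\xi(\tau)$ and $Q(\tau)$ be the coefficients of the expansion (2.2) of $\phi_\tau$ at $x(\tau)$. For $0<|t|\le1$, apply (2.3) and (4.2) with $th$ in place of $h$. Since $p\ge2$, this gives

$$0\le\frac{\phi(x+th)-\phi(x)-t\,\xi\cdot h}{t^2}\le KL\big(u^{p-2}|h|^2+|h|^p\big)\quad\text{a.e.}\tag{4.3}$$

Taking $t=1$ shows that $\xi\cdot h$ is integrable. The linear functional $\langle y^*,h\rangle=\int\xi\cdot h\,d\mu$ is majorized by $f(x+h)-f(x)$, so it is continuous and $y^*\in\partial f(x)$.

Letting $k\to0$ in (4.1) gives $0\le Q\le KL\,u^{p-2}I$ a.e. By Hölder's inequality, $\langle Th,h'\rangle=\int Qh\cdot h'\,d\mu$ therefore defines a bounded operator $T:E\to E^*$.

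As $t\to0$, the quotient in (4.3) tends to $\frac12Qh\cdot h$ almost everywhere. Dominated convergence along any sequence $t_n\to0$ now yields (2.1) for $\|h\|\le1$, and hence by scaling for all $h$.

*Step 3. Proof of* (1). It remains to find one such $x$. Choose $s_1,s_2,\dots$ independently and uniformly in the unit ball of $\mathbb R^d$. For each $\tau$, almost surely some $s_j$ lies in $B_\tau$. By Fubini's theorem, there is a single sequence $(s_j)$ that meets $B_\tau$ for almost every $\tau$. Put $x(\tau)=u(\tau)s_j$, where $j$ is the least index with $s_j\in B_\tau$. Then $x$ is measurable, and Step 2 applies.

*Step 4. Proof of* (2). Now $\Omega=\mathbb N$. By Step 2, the Borel set $B=\prod_nu(n)B_n$ lies in $D_f^2$ and in the closed unit ball. Let $\nu$ be the product of the normalized Lebesgue measures on the sets $u(n)B_n$. The norm topology and the product topology agree on $\{x:|x|\le u\}$, so $\nu$ is a Borel probability measure on $E$ with $\nu(B)=1$.

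Each factor of $\nu$ is absolutely continuous. By Fubini's theorem, $\nu$ vanishes on any Borel set that is null on all lines parallel to a fixed coordinate vector. Taking the coordinate vectors in Definition 2.2, we see that $\nu$ vanishes on every Aronszajn null set. No such set can therefore contain $B$. □

The statements of Borwein and Noll follow in their original form.

**Corollary 4.2** ([5, Theorem 7.6 and Corollary 7.8]).

(1) *If $f(x)=\sum_nf_n(x_n)$ is a continuous convex function on $\ell_2$, then $D_f^2$ is dense and is not Aronszajn null.*

(2) *If $L^2(\mu)$ is separable, with $\mu$ an arbitrary measure, and $f$ is a finite continuous integral functional on it with a convex integrand, then $D_f^2$ is dense.*

*Proof.* (1) With $e_n$ the coordinate vectors, the functions $\phi(v,n)=f_n(v)-f_n(0)=f(ve_n)-f(0)$ are convex in $v$. Every subseries of $\sum_n\phi(x_n,n)$ converges, as one sees by setting the other coordinates of $x$ equal to zero. So the series converges absolutely, and Theorem 4.1 applies to $f-f(0)$.

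(2) The members of a dense sequence in $L^2(\mu)$ vanish outside a common σ-finite set $\Omega_0$. Hence every element of $L^2(\mu)$ vanishes a.e. outside $\Omega_0$. Up to an additive constant, $f$ is an integral over $\Omega_0$, and Theorem 4.1 applies. □

*Remarks.* (1) Corollary 4.2 uses only the case $d=1$. The only differentiability theorem that enters its proof is thus Lebesgue's theorem on monotone functions.

(2) Neither $p\ge2$ nor σ-finiteness can be dropped from Theorem 4.1. See the remarks after Corollary 7.8 in [5] for $\ell_p$ with $1\le p<2$, and [5, §3, Example 2] for $\ell_2(\Gamma)$ with $\Gamma$ uncountable.
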